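\documentclass[a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cX}{\overline{\mathcal{X}}}

\begin{document}

\title{Neurons on a Complete Graph with Contracting Jumps:\\ a Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A net consists of $N$ neurons, each connected with all the others. The potential of a neuron grows at a constant rate. At the value $1$ the neuron fires: it returns to $0$, and the potential $x$ of every other neuron is replaced by $W(x)$. We assume that $W$ is strictly increasing, fixes the point $1$ and has a Lipschitz constant $q<1$. We prove that the net, observed at the firing moments, has exactly one stationary state with distinct potentials. Every configuration with distinct potentials comes within $l_\infty$ distance $2q^n$ of this state after $n$ firings. This contains the exponential convergence theorem of Pirogov, Rybko, Pervushin and Petrova. The proof is one application of the contraction mapping principle: in a suitable classical metric, the motion between firings is an isometry and each firing is a contraction.
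\end{abstract}

\section{Introduction}

We study a net of $N\geq 2$ neurons placed at the vertices of a complete graph. Every neuron carries a potential $x\in[0,1]$, which grows at a constant rate; we take this rate to be $1$. A neuron whose potential arrives at $1$ emits a spike and restarts from $0$. The spike instantly moves the potential of each of the remaining neurons from $x$ to
\[
W(x)=x+f(x),
\]
where $f$ is a given influence function.

If the ends of $[0,1]$ are identified, the neurons become particles running around a circle. Particles that share a position make up a \emph{cluster}. When all $N$ positions are different, the particles are called \emph{isolated}. One cluster containing all the particles is a trivial stationary state.

The main convergence result of Pirogov, Rybko, Pervushin and Petrova \cite[Theorem~4.1]{PRPP} concerns functions with $f(1)=0$, $-1+\varepsilon<f'<-\varepsilon$ and bounded $f''$. It says that there is exactly one stationary state of isolated particles, and that it attracts all states of isolated particles exponentially fast in the $l_\infty$ norm. Our aim is a short proof of this theorem. We need only that $W$ is a strictly increasing contraction with $W(1)=1$, and we obtain an explicit rate that does not depend on $N$. The trapezoidal functions $f$, also studied in \cite{PRPP}, make particles merge and are not treated here.

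The idea is to compare two configurations particle by particle and to take the shortest interval containing all the differences. The rotation of the circle only translates this interval. At a spike the interval contains $0$, since the firing particle is at $1$ in both configurations, and the jumps shrink it towards $0$.

The description of such nets by a map from one firing to the next is due to Mirollo and Strogatz \cite{MiS}. Mauroy and Sepulchre \cite{MaS} (see also \cite[Theorem~1]{MSS}) proved that this map contracts a total variation norm if $-1<f'<0$ and $f''$ has a constant sign. Without the sign condition that contraction can fail (Example~\ref{ex2}). The proof in \cite{PRPP} uses Brouwer's theorem, a separate uniqueness argument, a local $l_\infty$ contraction derived by linearization, and a covering argument that makes the estimate global. We need none of these four steps. Moreover, the local contraction does not hold as stated there (Example~\ref{ex1}), so our argument also closes a gap.

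The distance we use is not new. It appears in the classical proof of ergodicity for a Markov chain whose transition matrix has a positive column, see \cite{Sen}. The closest work to ours is that of Jahnke, Memmesheimer and Timme \cite{JMT}, who applied it to inhibitory nets with delays on strongly connected graphs. They noticed that a spike averages the perturbation of the receiver with that of the sender. For perturbations that preserve the order of events, they followed this averaging through the graph and obtained a contraction after a block of events whose length grows with $N$. Our Lemma~\ref{lem} rests on the same averaging. What we add is that, in the present model, a single spike already gives a contraction of the whole closed simplex of configurations. Existence, uniqueness and the rate then follow together.

\section{Discrete time dynamical system on a simplex}

Throughout the paper we assume that, for some $q<1$,
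\begin{equation}\label{H}
W(1)=1,\qquad 0<W(u)-W(v)\leq q(u-v)\quad\text{for } 0\leq v<u\leq 1.
\end{equation}
In particular, $0<1-q\leq W(x)<1$ for $x<1$. So a spike neither merges nor reorders the particles that receive it, and it brings none of them to $1$.

We look at the net whenever a particle arrives at $1$, just before its spike, and list the potentials in decreasing order. A state of isolated particles is then a point of the open simplex
\[
\X=\{X=(x_0,\ldots,x_{N-1}):\ 1=x_0>x_1>\ldots>x_{N-1}>0\}.
\]
Its closure $\cX$ is given by the non-strict inequalities.

As in \cite{PRPP}, we split one step of the dynamics into two maps:
\begin{align}
A(X)&=\bigl(1,W(x_1),\ldots,W(x_{N-1})\bigr),\label{A}\\
B(X)&=(x_1,\ldots,x_{N-1},0)+(1-x_1)(1,\ldots,1).\label{B}
\end{align}
The map $A$ performs the jumps. The map $B$ resets the firing particle to $0$ and moves all the particles forward until the next one is at $1$. Both maps send $\X$ into $\X$ and $\cX$ into $\cX$. Hence isolated particles remain isolated, and their evolution is given by the iterates of
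\[
T=BA.
\]
A stationary state of isolated particles is a fixed point of $T$ in $\X$. On the boundary of the simplex, $T$ is only an auxiliary extension and does not describe the motion of clusters.

By \eqref{A} and \eqref{B}, the point $\tilde X=T(X)$ satisfies
\begin{align}
\tilde x_{i-1}-\tilde x_i&=W(x_i)-W(x_{i+1}),\qquad 1\leq i\leq N-2,\label{g1}\\
\tilde x_{N-2}-\tilde x_{N-1}&=W(x_{N-1})>0,\label{g2}\\
\tilde x_{N-1}&=1-W(x_1).\label{g3}
\end{align}

\section{Convergence for decreasing $\boldsymbol{f(x)}$}

Theorem~4.1 of \cite{PRPP} is stated for a continuous decreasing function $f$ on $[0,1]$ such that, for some $\varepsilon>0$,
\begin{itemize}
\item[(i)] $\varepsilon(1-x)<f(x)<1-x$ for $x<1$;
\item[(ii)] $-1+\varepsilon<f'(x)<-\varepsilon$;
\item[(iii)] $f$ has a bounded second derivative;
\item[(iv)] $f(1)=0$.
\end{itemize}
By the mean value theorem, (ii) and (iv) imply \eqref{H} with $q=1-\varepsilon$. So that theorem is contained in the following one.

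\begin{theorem}\label{main}
Let $N\geq2$ and let $W$ satisfy \eqref{H}. Then
\begin{itemize}
\item[\rm 1)] there is exactly one stationary state $\bar X\in\X$ of isolated particles;
\item[\rm 2)] for every $X\in\X$ and every $n\geq0$,
\begin{equation}\label{rate}
\|T^n(X)-\bar X\|_\infty\leq 2q^n\,\|X-\bar X\|_\infty .
\end{equation}
\end{itemize}
\end{theorem}

For $X,Y\in\cX$ put
\[
\rho(X,Y)=\max_{0\leq i\leq N-1}(x_i-y_i)-\min_{0\leq i\leq N-1}(x_i-y_i).
\]
This function is symmetric and satisfies the triangle inequality. Since $x_0-y_0=0$, the maximum is non-negative and the minimum is non-positive, so
\begin{equation}\label{equiv}
\|X-Y\|_\infty\leq\rho(X,Y)\leq2\|X-Y\|_\infty .
\end{equation}
Thus $(\cX,\rho)$ is a complete metric space.

\begin{lemma}\label{lem}
Under condition \eqref{H}, for all $X,Y\in\cX$,
\[
\rho\bigl(A(X),A(Y)\bigr)\leq q\,\rho(X,Y),\qquad
\rho\bigl(B(X),B(Y)\bigr)=\rho(X,Y).
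\]
\end{lemma}

\begin{proof}
Let $e_i=x_i-y_i$, and let $m\leq 0\leq M$ be the smallest and the largest of these numbers.

By \eqref{H}, the coordinate $W(x_i)-W(y_i)$ of $A(X)-A(Y)$ lies between $0$ and $qe_i$. So all the coordinates lie in $[qm,qM]$, which gives the inequality.

Since $e_0=0$, formula \eqref{B} gives
\[
B(X)-B(Y)=(e_1,\ldots,e_{N-1},e_0)-e_1(1,\ldots,1).
\]
Permuting the coordinates and subtracting a common constant does not change the maximum minus the minimum. This gives the equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By the lemma, $T$ maps the complete metric space $(\cX,\rho)$ into itself with Lipschitz constant $q<1$. By Banach's contraction principle, such a map has exactly one fixed point $\bar X$. Then $\rho(T^n(X),\bar X)\leq q^n\rho(X,\bar X)$, and \eqref{equiv} turns this into \eqref{rate}.

It remains to check that $\bar X\in\X$. Put $\tilde X=X=\bar X$ in \eqref{g1}--\eqref{g3}. By \eqref{g2}, $\bar x_{N-2}>\bar x_{N-1}$. By \eqref{g1}, $\bar x_i>\bar x_{i+1}$ implies $\bar x_{i-1}>\bar x_i$ for $1\leq i\leq N-2$. Hence $1=\bar x_0>\bar x_1>\ldots>\bar x_{N-1}$. Finally, since $\bar x_1<1$, formula \eqref{g3} gives $\bar x_{N-1}>0$.
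\end{proof}

\begin{remark}
The paper \cite{PRPP} also uses the map $AB$, which records the state just after the jumps. By the lemma, it too contracts $\rho$ with constant $q$, and its fixed point is $A(\bar X)\in\X$. So Theorem~\ref{main} holds for both choices of the observation moment.
\end{remark}

The next two examples are not needed for the proof. They show that \eqref{rate} is sharp and explain the choice of $\rho$.

\begin{example}\label{ex1}
Let $W(x)=1-q(1-x)$ with $0<q<1$. Conditions (i)--(iv) hold for $0<\varepsilon<\min(q,1-q)$. Here $A(X)-A(Y)=q(X-Y)$, so $T$ multiplies $\rho$ exactly by $q$. Hence the rate $q^n$ cannot be improved.

Now let $N\geq3$, take any $Y\in\X$, and put $X=Y+\eta\,(0,-1,1,0,\ldots,0)$ with small $\eta>0$. Then $T(X)-T(Y)=q\eta\,(0,2,1,\ldots,1)$, and therefore
\[
\|T(X)-T(Y)\|_\infty=2q\,\|X-Y\|_\infty .
\]
The choice $Y=\bar X$ shows that the factor $2$ in \eqref{rate} cannot be lowered for $N\geq 3$. If $q>1/2$, we also see that $T$ is not an $l_\infty$ contraction near any point. So the local estimate of \cite[Lemma~4.1]{PRPP} fails for this $W$.
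\end{example}

\begin{example}\label{ex2}
Let $N=4$. The total variation norm of $e=X-Y$ used in \cite{MaS,MSS} is
\[
|e_1|+|e_1-e_2|+|e_2-e_3|+|e_3|.
\]
Fix $Y\in\X$. Take a smooth $W$ with $W(1)=1$ and $0.1\leq W'\leq0.9$, whose slope is $0.9$ near $y_1$ and $y_3$ and $0.1$ near $y_2$. Conditions (i)--(iv) hold with $\varepsilon=0.05$. For $X=Y+\eta\,(0,1,1,1)$ with small $\eta>0$ we get
\[
T(X)-T(Y)=\eta\,(0,\,-0.8,\,0,\,-0.9).
\]
The total variation norm grows from $2\eta$ to $3.4\eta$, while $\rho$ drops from $\eta$ to $0.9\eta$.
\end{example}

We end with an extension to neurons that send different spikes. Linear functions of this kind were treated in \cite[Example~2.3]{PRPP}.

\begin{proposition}\label{prop}
Number $N\geq 2$ isolated neurons in the order in which they first fire. Suppose that the spike of neuron $k$ acts on all the others by a function $W_k$ satisfying \eqref{H} with a constant $q_k<1$. Let $S$ be the map describing one round of $N$ spikes. Then $S$ has exactly one fixed point $\bar X\in\X$, and for all $X\in\X$ and $n\geq0$,
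\[
\|S^n(X)-\bar X\|_\infty\leq2(q_1\cdots q_N)^n\,\|X-\bar X\|_\infty .
\]
\end{proposition}

\begin{proof}
The jumps preserve the order of the particles, so the neurons fire cyclically. Hence $S=BA_N\cdots BA_1$, where $A_k$ is the map \eqref{A} built from $W_k$. By Lemma~\ref{lem}, $S$ contracts $(\cX,\rho)$ with constant $q_1\cdots q_N$. As before, this gives a unique fixed point in $\cX$ and the estimate.

To see that the fixed point lies in $\X$, we show that $S(\cX)\subset\X$. By \eqref{g1}, \eqref{g2} and induction, after $j\leq N-1$ steps the last $j$ of the differences $x_0-x_1,\ldots,x_{N-2}-x_{N-1}$ are positive. So after $N-1$ steps all of them are positive. The $N$-th step keeps them positive and, by \eqref{g3}, makes the last coordinate positive.
\end{proof}

\end{document}
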